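# Margin Guarantees for NSGA-II: A One-Phase Proof

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The guarantee of He, Liu, Lyu, Qian and Zhou for margin-based selective ensembles is proved with one level function and one waiting-time sum.
- The proof needs no division of the run into phases and no dummy elements.
- A separate refinement makes the running time logarithmic in the size budget.

**Abstract**

Selective ensembles for imbalanced multi-class data can be found by letting NSGA-II optimize two margins together with the ensemble size. He, Liu, Lyu, Qian and Zhou proved that, with $n$ base learners and size budget $m$, this search approximates both optimal margins within $O(n(\log n+m))$ expected iterations. Their proof treats two phases of the run separately and adds dummy elements to the ground set. We give a shorter, self-contained proof of the full statement. Every solution receives an integer level that respects Pareto dominance, and every solution below the top level can be improved by one bit flip. Summing the waiting times gives the bound $14n(1+\ln n+m)$ for every population size. In a separate refinement, we replace $m$ by $O(\log(2m/\beta))$ for a margin with submodularity parameter $\beta>0$.

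*Keywords:* selective ensemble, multi-objective optimization, approximate submodularity, running time analysis

## 1. Introduction

A classifier trained on imbalanced data has to trade accuracy on some classes against accuracy on others. When the preferred trade-off is unknown, it is useful to compute several classifiers and leave the choice to the user. He, Liu, Lyu, Qian and Zhou [9] do this by running NSGA-II [4] over subsets of a pool of base learners. Their method $\mathrm{MMSE}_{\mathrm{margin}}$ has three objectives: a label-wise margin, an instance-wise margin and the ensemble size.

Their main theorem [9, Proposition 3] says that this search quickly matches the greedy approximation guarantee on each margin. Its proof first follows the smallest solution until the empty set appears. It then follows a second quantity while the population imitates the greedy algorithm. Each phase needs an argument that progress is retained and an estimate of the waiting time. The greedy step is proved for every set below the size budget, and dummy elements are introduced for this purpose, because all true marginal gains may be negative.

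We instead assign one level to every solution, feasible or not, and observe that NSGA-II climbs these levels as a single-objective algorithm would. A level is defined as the *largest* index whose test the solution passes. Whenever a greedy step is needed, the solution therefore fails the next test, and this forces some marginal gain to be positive.

The paper makes two contributions.

- We prove the theorem of [9] with one progress measure, one probability estimate and no dummy elements. The constant is explicit and independent of the population size and the approximation parameters.
- We show that a finer progress measure gives a bound logarithmic in the size budget. The main proof does not use this result.

Section 2 reviews earlier proofs, and Section 3 fixes the setting and defines the levels. Section 4 states and proves the results, and Section 5 concludes. The entire proof of the main theorem is in Sections 3.2 and 4.2.1.

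## 2. Related work

Guarantees of this kind originate in the greedy analysis of Nemhauser, Wolsey and Fisher [12]. It was extended to approximately monotone functions by Krause, Singh and Guestrin [10], and to approximately submodular functions by Das and Kempe [3].

Friedrich and Neumann [7] transferred the analysis to the evolutionary algorithm GSEMO with the two-phase argument described above. Qian et al. [13, 14] covered wider classes of functions, and Deng et al. [5] analyzed NSGA-II on subset selection. The shortest versions known to us are those of Bossek and Sudholt [1, Theorem 5.1] and Wigney and Neumann [16, Theorem 2]. Both keep the two phases, and both concern monotone submodular functions and algorithms with one offspring per iteration. Do and Neumann [6] have a single phase because their algorithm starts at the empty set, and they still use dummy elements for non-monotone functions.

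Our proof inherits the greedy inequality and the geometric thresholds from this literature. In particular, our nonnegative levels are a version of the quantity $J_{\max}$ in [9, 13]. Summing waiting times over levels is Wegener's fitness-level method [15]. What we add is a single level function on the whole search space, and the use of its maximality in place of dummy elements.

Our refinement averages over the elements of an optimal set, as do the analyses of stochastic greedy [11] and of Pareto optimization by Crawford [2]. It also uses the slack between $(1-1/m)^m$ and $1/e$, which is used for stochastic greedy in [17, Section 1.3]. Those results bound the expected *value* after a fixed time. Ours bounds the expected *time* until the exact guarantee holds, and we do not know of an earlier bound of this kind that is logarithmic in $m$.

## 3. The proposed approach

### 3.1. Problem description

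Let $V$ be a set of $n$ base learners. A solution is a subset $S\subseteq V$, encoded by $n$ bits. Its *neighbors* are the $n$ solutions obtained by flipping one bit. Write $F_S$ for the average of the class-probability vectors predicted by the learners in $S$. For a validation set $D$ with classes $D_1,\dots,D_l$, the margins of [9] are

$$
\gamma^{\mathrm{label}}(S)=\frac1l\sum_{y=1}^{l}\operatorname*{avg}_{x\in D_y}\Big(F_S^{(y)}(x)-\max_{y'\ne y}F_S^{(y')}(x)\Big),
$$

$$
\gamma^{\mathrm{inst}}(S)=\min_y\Big(\operatorname*{avg}_{x\in D_y}F_S^{(y)}(x)-\operatorname*{avg}_{x\in D\setminus D_y}F_S^{(y)}(x)\Big).
$$

We take $F_\emptyset=0$, so both margins vanish on the empty set. Any convention that makes them nonnegative there works equally well. The same nonnegativity is used in [9], at the step asserting $J_{\max}\ge0$.

NSGA-II maximizes $(\gamma^{\mathrm{label}}(S),\gamma^{\mathrm{inst}}(S),-|S|)$. One solution *weakly dominates* another if it is at least as good in all three objectives. We use the model of [9], with any population size $N$ and any initial population.

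*Reproduction.* Each iteration creates $N$ offspring independently. With probability $1/2$, an offspring is obtained by choosing a parent uniformly and flipping each bit independently with probability $1/n$. Otherwise it is obtained by crossover, whose details play no role.

*Survival.* As assumed in [9], selection retains the first nondominated front. We use only the following consequence.

> **(E)** Every parent and every offspring is weakly dominated by a member of the next population.

### 3.2. One level for every solution

Let $g$ be either margin. Fix an integer budget $m\ge1$, a number $\beta\in[0,1]$ and a real number $A$. Call $S$ *good* if $|S|\le m$ and $g(S)\ge(1-e^{-\beta})A$. Put

$$
\theta_j=(1-e^{-\beta j/m})A\quad(j\ge0),\qquad \theta_j=-\infty\quad(j<0),
$$

and define the *level* of $S$ by

$$
L(S)=\max\{\,j\in\mathbb Z:\ j\le m,\ \ |S|\le|j|,\ \ g(S)\ge\theta_j\,\}. \tag{1}
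$$

Three properties can be read off from Eq. (1).

- **(a)** $L(S)\ge-|S|$, because $j=-|S|$ qualifies. For $S=\emptyset$ this uses $g(\emptyset)\ge0=\theta_0$.
- **(b)** $L(S)=m$ if and only if $S$ is good.
- **(c)** If $S'$ weakly dominates $S$, then $L(S')\ge L(S)$.

## 4. Theoretical analysis

### 4.1. Theoretical results

We recall the two hypotheses of [9].

**Definition 1** (Approximate monotonicity [10]). For $\epsilon\ge0$, we call $g:2^V\to\mathbb R$ *$\epsilon$-approximately monotone* if adding one element to a set never lowers $g$ by more than $\epsilon$.

**Definition 2** (Approximate submodularity [3]). For $\beta\in[0,1]$, we call $g$ *$\beta$-approximately submodular* if all $S,T\subseteq V$ satisfy

$$
\sum_{v\in T\setminus S}\big(g(S\cup\{v\})-g(S)\big)\ge\beta\big(g(S\cup T)-g(S)\big).
$$

Write $g_1=\gamma^{\mathrm{label}}$, $g_2=\gamma^{\mathrm{inst}}$ and $\mathrm{OPT}_i=\max_{|S|\le m}g_i(S)$. Let $H_k=\sum_{i=1}^k1/i$, with $H_0=0$. Our first result is Proposition 3 of [9] with an explicit constant.

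**Proposition 1.** *Suppose that $g_i$ is $\epsilon_i$-approximately monotone and $\beta_i$-approximately submodular for $i=1,2$. The expected number of iterations until the population of NSGA-II contains solutions $S_1,S_2$ with*

$$
|S_i|\le m,\qquad g_i(S_i)\ge(1-e^{-\beta_i})(\mathrm{OPT}_i-m\epsilon_i)\qquad(i=1,2)
$$

*is at most $14n(H_n+m)=O(n(\log n+m))$.*

A level records only whether a threshold has been passed. Recording by how much it has been passed gives a second bound.

**Proposition 2.** *If in addition $\beta_1,\beta_2>0$, the same expectation is at most*

$$
14n\Big(H_n+\log_2\frac{16m}{\beta_1\beta_2}\Big).
$$

**Remark 1.** For fixed positive $\beta_1,\beta_2$, Proposition 2 gives $O(n\log n)$ iterations for every budget $m\le n$. It does not replace Proposition 1, which is uniform in $\beta_1$ and $\beta_2$.

**Remark 2.** Taking $T=\{v\}$ in Definition 2 shows that $\beta<1$ forces monotonicity, while $\beta=1$ is submodularity. For margins with neither property, it is therefore useful that our proofs need less. The two definitions enter only through Eq. (2) below, for sets $S$ with $|S|<m$ that are not good. That condition involves only sets of size at most $m$, and in general it forces neither property.

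### 4.2. Proofs

Fix one margin and drop its index. Let $O$ satisfy $|O|\le m$ and $g(O)=\mathrm{OPT}$, and use Section 3.2 with $A=\mathrm{OPT}-m\epsilon$.

#### 4.2.1. Proof of Proposition 1

We use two lemmas, which are proved directly afterwards.

**Lemma 1.** *A solution of level $j<m$ has at least $\max\{1,-j\}$ neighbors of higher level.*

**Lemma 2.** *Given the run so far, fix $k$ neighbors of a member of the population. The next iteration generates at least one of them with probability at least $k/(7n)$.*

*Proof of Proposition 1.* By (E) and (c), the highest level in the next population is at least the level of every parent and every offspring. Thus the highest level never falls. While it equals $j<m$, the lemmas show that it rises with probability at least $\max\{1,-j\}/(7n)$ in each iteration. By (a) and (b), a good solution is present from some iteration onward, and the expected wait is at most

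$$
\sum_{j=-n}^{m-1}\frac{7n}{\max\{1,-j\}}=7n(H_n+m).
$$

The wait for both margins is at most the sum of the two waits. $\square$

*Proof of Lemma 1.* Let $L(S)=j$. If $j<0$, then Eq. (1) and (a) give $|S|=-j$. By (a), deleting any one of these $-j$ elements gives level at least $j+1$.

If $j\ge0$, then $|S|\le j<m$. Adding the elements of $S$ to $O$ one at a time shows that $g(S\cup O)\ge A$, so Definition 2 gives

$$
\sum_{v\in O\setminus S}\big(g(S\cup\{v\})-g(S)\big)\ge\beta\big(A-g(S)\big). \tag{2}
$$

Since $j$ is maximal, $\theta_j\le g(S)<\theta_{j+1}$. The thresholds increase only if $\beta>0$ and $A>0$, and then they stay below $A$. Hence the right side of Eq. (2) is positive, and one of the at most $m$ terms on the left is at least $1/m$ of it. For the corresponding $v$,

$$
A-g(S\cup\{v\})\le\Big(1-\frac\beta m\Big)\big(A-g(S)\big)\le e^{-\beta/m}(A-\theta_j)=A-\theta_{j+1}.
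$$

As $|S\cup\{v\}|\le j+1$, this neighbor has level at least $j+1$. $\square$

*Proof of Lemma 2.* Put $x=k/(2en)$. Each offspring is one of the $k$ neighbors with probability at least $\frac1{2N}\cdot\frac kn(1-\frac1n)^{n-1}\ge x/N$. Since $k\le n$, the probability that some offspring is one of them is at least

$$
1-\Big(1-\frac xN\Big)^N\ge1-e^{-x}\ge\frac{x}{1+x}=\frac{k}{2en+k}\ge\frac k{7n}.\qquad\square
$$

This completes the proof of the main theorem.

#### 4.2.2. Proof of Proposition 2

*Proof.* Put $K=\log_2(16m/\beta^2)$. It suffices to bound the expected wait for one margin by $7n(H_n+K)$ and add the two bounds. If $A\le0$, the thresholds $\theta_0,\dots,\theta_m$ do not increase, so the levels $0,\dots,m-1$ are empty. The preceding proof then gives $7nH_n$. Assume from now on that $A>0$.

*The potential.* Let $q=1-\beta/m$ and $\delta(S)=1-g(S)/A$. For $|S|\le m$, define (with $0^0=1$)

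$$
W_j(S)=\Big(1+\frac1m\Big)^{j-m}\big(1-e^{\beta}q^{\,m-j}\delta(S)\big),\qquad W(S)=\max_{|S|\le j\le m}W_j(S).
$$

Call $S$ *promising* if $|S|\le m$, $S$ is not good, and $W(S)\ge\beta^2/(8m)$. A promising set has $\delta(S)>e^{-\beta}$, so $W(S)\le1$ and $W_m(S)<0$. Set

$$
\Psi(S)=\begin{cases}0&\text{if $S$ is good},\\ 1-\log_2W(S)&\text{if $S$ is promising},\\ K+H_{|S|}&\text{otherwise}.\end{cases}
$$

On promising sets, $1\le\Psi\le K$. Passing to a weakly dominating solution preserves goodness, does not increase the size and does not decrease $W$. Hence it does not increase $\Psi$.

The empty set is good or promising. Indeed, $\delta(\emptyset)\le1$ and $q^m\le e^{-\beta-\beta^2/(2m)}$. Together with $1-e^{-u}\ge3u/4$ for $0\le u\le1/2$, this gives

$$
W_0(\emptyset)\ge\frac{1-e^{-\beta^2/(2m)}}{e}\ge\frac{3\beta^2}{8em}\ge\frac{\beta^2}{8m}.
$$

*Improvement by neighbors.* Suppose that $S$ is not good. For $v\in V$, let $S^v$ be the neighbor obtained by flipping bit $v$, and put $d_v=\max\{0,\Psi(S)-\Psi(S^v)\}$. We claim that

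$$
\sum_{v\in V}d_v\ge1. \tag{3}
$$

If $S$ is not promising, then $S\ne\emptyset$, and each $v\in S$ has $d_v\ge H_{|S|}-H_{|S|-1}=1/|S|$. If $S$ is promising and has a good neighbor, that neighbor alone contributes at least $1$.

In the remaining case, $S$ is promising and has no good neighbor. Choose $j\ge|S|$ with $W(S)=W_j(S)$; then $j<m$, because $W_m(S)<0$. List the sets $S\cup\{v\}$ for $v\in O\setminus S$, and complete the list to $U_1,\dots,U_m$ with copies of $S$. By Eq. (2), the average of $\delta(U_i)$ is at most $q\,\delta(S)$. Since $|U_i|\le j+1$,

$$
\frac1m\sum_{i=1}^m W(U_i)\ge\frac1m\sum_{i=1}^m W_{j+1}(U_i)\ge\Big(1+\frac1m\Big)W(S).
$$

The numbers $x_i=\max\{0,W(U_i)/W(S)-1\}$ therefore sum to at least $1$. The sets $U_i$ with $x_i>0$ are distinct promising neighbors of $S$, so

$$
\sum_v d_v\ge\sum_i\log_2(1+x_i)\ge\log_2\Big(1+\sum_i x_i\Big)\ge1.
$$

This proves Eq. (3).

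*The waiting time.* Let $X_t$ be the least value of $\Psi$ in the population after $t$ iterations, and let $\tau$ be the first $t$ with $X_t=0$. By (E), $X_{t+1}$ is at most the potential of every parent and every offspring. Condition on the run up to a time $t<\tau$, and let $S$ attain $X_t$. Lemma 2 and Eq. (3) show that the expected decrease is

$$
\int_0^\infty\Pr(X_t-X_{t+1}>u)\,du\ \ge\int_0^\infty\frac{|\{v:d_v>u\}|}{7n}\,du=\frac1{7n}\sum_v d_v\ge\frac1{7n}.
$$

Without the conditioning, $\mathbb E[X_t-X_{t+1}]\ge\Pr(\tau>t)/(7n)$. Summing over $t$, as in additive drift analysis [8], gives $\mathbb E[\tau]\le7n\,\mathbb E[X_0]\le7n(H_n+K)$. $\square$

## 5. Conclusion

The guarantee for $\mathrm{MMSE}_{\mathrm{margin}}$ follows from one level function that respects dominance and can be raised by a bit flip until the target is met. This gives the theorem of [9] without phases or dummy elements. A finer potential shows that the linear dependence on the budget can be made logarithmic when the submodularity parameters are bounded away from zero.

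Like the original theorem, both results assume that the first front survives selection. It would be useful to know what remains true when crowding distance truncates that front, and whether the dependence on $\beta_1,\beta_2$ in Proposition 2 is necessary.

## References

[1] Bossek, J., Sudholt, D., 2023. Runtime analysis of quality diversity algorithms. arXiv:2305.18966.

[2] Crawford, V.G., 2019. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. arXiv:1908.01230.

[3] Das, A., Kempe, D., 2011. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection, in: Proceedings of the 28th International Conference on Machine Learning, pp. 1057–1064.

[4] Deb, K., Pratap, A., Agarwal, S., Meyarivan, T., 2002. A fast and elitist multiobjective genetic algorithm: NSGA-II. IEEE Transactions on Evolutionary Computation 6, 182–197.

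[5] Deng, R., Zheng, W., Li, M., Liu, J., Doerr, B., 2024. Runtime analysis for state-of-the-art multi-objective evolutionary algorithms on the subset selection problem, in: Parallel Problem Solving from Nature XVIII.

[6] Do, A.V., Neumann, F., 2020. Maximizing submodular or monotone functions under partition matroid constraints by multi-objective evolutionary algorithms. arXiv:2006.12773.

[7] Friedrich, T., Neumann, F., 2015. Maximizing submodular functions under matroid constraints by evolutionary algorithms. Evolutionary Computation 23, 543–558.

[8] He, J., Yao, X., 2001. Drift analysis and average time complexity of evolutionary algorithms. Artificial Intelligence 127, 57–85.

[9] He, Y.X., Liu, D.X., Lyu, S.H., Qian, C., Zhou, Z.H., 2024. Multi-class imbalance problem: A multi-objective solution. Information Sciences, 121156. doi:10.1016/j.ins.2024.121156.

[10] Krause, A., Singh, A.P., Guestrin, C., 2008. Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. Journal of Machine Learning Research 9, 235–284.

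[11] Mirzasoleiman, B., Badanidiyuru, A., Karbasi, A., Vondrák, J., Krause, A., 2015. Lazier than lazy greedy, in: Proceedings of the 29th AAAI Conference on Artificial Intelligence.

[12] Nemhauser, G.L., Wolsey, L.A., Fisher, M.L., 1978. An analysis of approximations for maximizing submodular set functions—I. Mathematical Programming 14, 265–294.

[13] Qian, C., Yu, Y., Tang, K., Yao, X., Zhou, Z.H., 2019. Maximizing submodular or monotone approximately submodular functions by multi-objective evolutionary algorithms. Artificial Intelligence 275, 279–294.

[14] Qian, C., Yu, Y., Zhou, Z.H., 2015. Subset selection by Pareto optimization, in: Advances in Neural Information Processing Systems 28.

[15] Wegener, I., 2001. Theoretical aspects of evolutionary algorithms, in: Proceedings of the 28th International Colloquium on Automata, Languages and Programming, pp. 64–78.

[16] Wigney, L., Neumann, F., 2026. Analysis of multitasking Pareto optimization for monotone submodular problems. arXiv:2604.15068.

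[17] Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization, 2026. arXiv:2612.21633.
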